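# A Short Proof of the Lee–Rao–Srivastava Maximum Flow Theorem using Reflections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Lee, Rao and Srivastava. If an undirected unit-capacity graph with $n$ vertices and $m\le n^{O(1)}$ edges has a feasible $st$-flow of value $F$, then a feasible flow of value at least $(1-4\epsilon)F$ can be found, with high probability, in expected time $O(\frac1\epsilon\sqrt{m/F}\cdot m\log^2 n)$. As in their work, a fast Laplacian solver is used as a black box, and it is the only source of randomness.

The algorithm reflects a point alternately in the capacity cube and in the affine space of flows of value $F$, and averages the results. Its convergence rate follows from a telescoping sum. A parity argument then extracts edge-disjoint paths from the average, so the output is integral. The proof does not use accelerated gradient descent, its stability under inexact gradients, exact repair of flow conservation, or dynamic trees.

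**Keywords:** maximum flow, electrical flow, alternating reflections, flow rounding

## 1. INTRODUCTION

Christiano et al. [CKM+11] showed that approximate maximum flow in an undirected graph reduces to a short sequence of electrical flow computations, each of which takes nearly linear time. For unit capacities, Lee, Rao and Srivastava [LRS13, Theorem 4] found a geometric reduction that needs only $O(\frac1\epsilon\sqrt{m/F})$ such computations, where $F$ is the flow value.

Besides the Laplacian solver, their proof uses four tools:

1. Nesterov's accelerated gradient method [Nes05];
2. d'Aspremont's theorem that this method tolerates inexact gradients [d'A08];
3. a procedure from [CKM+11] that restores exact conservation after each solve;
4. a drainage procedure built on dynamic trees [ST83].

In this paper we prove the same theorem without any of the four. The algorithm overcorrects every violated constraint by a factor of two. Start from the zero vector. If an edge carries $1+a$ units with $a>0$, change this to $1-a$. Then compute the electrical flow that would turn the result into an $st$-flow of value $F$, and add *twice* that flow. Repeat $T$ times and average all the vectors produced.

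To see why this works, suppose that the solves are exact. Both steps are reflections, and neither increases the distance to a feasible flow of value $F$. All the vectors therefore have length at most $2\sqrt m$. The midpoints of consecutive vectors lie alternately in the capacity cube and in the space of flows of value $F$. So the average of the first $2T$ vectors obeys the capacities, and the average of the last $2T$ is a flow of value $F$. These two averages share all but one of their terms, and hence are within distance $\sqrt m/T$ of each other. This is the rate for which [LRS13] uses acceleration.

It remains to produce a feasible flow. We shrink the average slightly and clip it to the cube. The result obeys the capacities but violates conservation by $O(\epsilon F)$ in total. We round it one binary digit at a time without increasing this violation, and read off the paths. Since the rounding does not require conservation, the errors of the solver never have to be repaired.

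### 1.1 Related Work

The closest work is [LRS13]. From it we take the two convex sets, the bound $\sqrt m$ on the initial distance, and the idea of shrinking the flow so that only large overflows need to be paid for. The textbook treatment in [Vis21] also proceeds by gradient methods.

Our iteration is Peaceman–Rachford splitting [PR55, LM79]. The $O(1/T)$ rate for its averaged iterates is known; see Davis and Yin [DY14]. Lemma 1 is a special case with solver error included, and we prove it directly. Related splitting methods have been applied to submodular minimization and graph cuts [JBS13], to continuous maximum flow [STY20] and, with a Laplacian solve in each step, to total variation and transport problems [JLLO18].

Rounding a flow digit by digit along Euler tours is due to Cohen [Coh95]. See [KP15] for the device of pushing flow in the cheaper of two directions, and [HHS21] for a variant with nearly Eulerian partitions. Lemma 2 adapts this method by taking the violation of conservation as the cost. Our contribution is to show that these two elementary methods together give the full theorem. We have not found this proof in the literature.

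Much faster algorithms are now known when $m/F$ is large. They include approximation algorithms for undirected graphs [She13, KLOS14, Pen16] and exact algorithms for directed graphs [CKL+22, LW26], most recently with near-linear running time [Wic26]. They rely on congestion approximators, oblivious routings or dynamic graph data structures. We do not use any of them.

## 2. PRELIMINARIES AND NOTATION

### 2.1 Flows and Deficits

Throughout, $G=(V,E)$ is a connected undirected graph with unit capacities, $n$ vertices, $m$ edges and distinct terminals $s,t$. Parallel edges are allowed, provided that $m\le n^{O(1)}$. Loops are discarded. As in [LRS13], arithmetic operations have unit cost. We write $\|\cdot\|$ for the Euclidean norm.

Fix an orientation of each edge. The incidence matrix $B$ has the row $\chi_u-\chi_v$ for an edge oriented from $u$ to $v$. Thus $(B^Tx)(v)$ is the net outflow of $x\in\mathbf R^E$ at $v$. Given a target value $F>0$, put

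$$b=F(\chi_s-\chi_t),\qquad \mathfrak F=\{x: B^Tx=b\},\qquad K=[-1,1]^E .$$

The points of $\mathfrak F$ are the *$st$-flows of value $F$*, and such a flow is *feasible* if it lies in $K$. The maximum value of a feasible flow is an integer [FF56], and it is at most $m$. We write $\operatorname{clip}(x)$ for the vector obtained by moving each coordinate of $x$ to the nearest point of $[-1,1]$.

The *deficit* of a vector $x\in\mathbf R^E$ is

$$D(x)=\tfrac12\|B^Tx-b\|_1 .$$

This function is convex, vanishes on $\mathfrak F$, and has $D(0)=F$. Each row of $B$ has $\ell_1$ norm $2$, so

$$D(x)\le D(x')+\|x-x'\|_1\qquad\text{for all }x,x'. \tag{1}$$

### 2.2 The Laplacian and Fast Solvers

Let $L=B^TB$ be the Laplacian and $L^+$ its pseudoinverse. For $r\perp\mathbf 1$, the vector $BL^+r$ is the electrical flow with net outflows $r$. The matrix $\Pi=BL^+B^T$ is the orthogonal projection onto $\operatorname{im}(B)$, and $B^T\Pi=B^T$.

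**Theorem 1 (Laplacian solver [ST04, KMP11, JS20]).** *For every constant $C$ there is a randomized algorithm* LSolve *with the following property. Given $r\perp\mathbf 1$ and $n^{-C}\le\delta<1$, it runs in expected time $O(m\log^2n)$ and returns a vector $\phi$ which, with probability at least $1-n^{-C}$, satisfies*

$$\|B\phi-BL^+r\|\le\delta\,\|BL^+r\|. \tag{2}$$

We call a run *accurate* if (2) holds. This is the error guarantee, and the cost per call, that [LRS13] uses.¹

¹ The form stated here follows from [JS20, Theorem 1.6]. That result gives $\mathbf E\|B\phi-BL^+r\|^2\le\eta\|BL^+r\|^2$ in expected time $O(m(\log\log n)^{O(1)}\log(1/\eta))$. Take $\eta=\delta^2n^{-C}$ and apply Markov's inequality.

### 2.3 Alternating Reflections

> **Algorithm Reflect**
>
> *Input:* graph $G$, flow value $F$, iteration count $T\ge2$.
>
> Set $z_0=0$ and $\delta=1/(2T^2)$. For $k=0,\dots,T-1$:
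>
> - Set $w_k=2\operatorname{clip}(z_k)-z_k$ (reflect in $K$).
> - Set $z_{k+1}=w_k+2B\cdot\mathrm{LSolve}(b-B^Tw_k,\ \delta)$ (reflect in $\mathfrak F$).
>
> Output $y=\frac1{2T}\sum_{k=0}^{T-1}(w_k+z_{k+1})$.

**Lemma 1 (Reflection).** *Suppose that $G$ has a feasible $st$-flow of value $F$ and that every call to* LSolve *is accurate. Then $y$ is within Euclidean distance $\sqrt m/T^2$ of $\mathfrak F$ and within Euclidean distance $2\sqrt m/T$ of $K$.*

*Proof.* Fix $f\in K\cap\mathfrak F$, so that $\|f\|\le\sqrt m$. On the real line, the map $z\mapsto2\operatorname{clip}(z)-z$ is continuous, is piecewise linear with slopes $\pm1$, and fixes every point of $[-1,1]$. Applying this in each coordinate gives

$$\|w_k-f\|\le\|z_k-f\|.$$

Since $b=B^Tf$, the electrical flow requested in step $k$ is $\Pi(f-w_k)$. By (2), the computed flow is $\Pi(f-w_k)+\xi_k$ with $\|\xi_k\|\le\delta\|w_k-f\|$. Hence

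$$z_{k+1}-f=(I-2\Pi)(w_k-f)+2\xi_k .$$

The matrix $I-2\Pi$ is an isometry, so $\|z_{k+1}-f\|\le(1+2\delta)\|z_k-f\|$. As $(1+2\delta)^T\le e^{1/T}<2$, every $z_k$ and $w_k$ is within $2\sqrt m$ of $f$. In particular,

$$\|z_T\|\le3\sqrt m\qquad\text{and}\qquad\|\xi_k\|\le\sqrt m/T^2 .$$

The midpoint $\frac12(w_k+z_{k+1})$ differs by $\xi_k$ from the point $w_k+\Pi(f-w_k)$, which lies in $\mathfrak F$. Averaging over $k$ proves the first claim.

The midpoint $\frac12(z_k+w_k)=\operatorname{clip}(z_k)$ lies in $K$, and so does the average $c=\frac1{2T}\sum_{k=0}^{T-1}(z_k+w_k)$. Finally,

$$\|y-c\|=\frac{\|z_T-z_0\|}{2T}\le\frac{2\sqrt m}{T}. \qquad\square$$

**Remark 1.** The iterates need not converge. If $G$ is a single edge, $F=1$ and the solves are exact, they alternate between $0$ and $2$ forever. Their average is the desired flow.

## 3. THE FLOW ALGORITHM

The algorithm has a numerical phase and a combinatorial phase. The first uses Reflect to find a point of $K$ with deficit at most $4\epsilon F$. The second converts this point into paths by means of the next lemma, whose proof follows that of the theorem.

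**Lemma 2 (Path Extraction).** *Let $F$ be a positive integer and $\ell\ge0$ an integer. Suppose that every coordinate of $x\in K$ is a multiple of $2^{-\ell}$. Then a deterministic algorithm* Paths *finds, in time $O(m(\ell+1))$, a feasible integral $st$-flow of value at least $F-D(x)$.*

> **Algorithm Maxflow**
>
> *Input:* graph $G$, flow value $0<F\le m$, error parameter $0<\epsilon\le1/4$.
>
> 0. Replace $F$ by $\lceil F\rceil$, and then $\epsilon$ by $\max\{\epsilon,\frac1{5F}\}$.
> 1. Run Reflect for $T=\lceil\frac1\epsilon\sqrt{m/F}\,\rceil$ iterations to obtain $y$.
> 2. Let $\ell=\lceil2\log_2T\rceil$. Obtain $x$ from $\operatorname{clip}((1-\epsilon)y)$ by rounding each coordinate toward zero to a multiple of $2^{-\ell}$.
> 3. Output Paths$(x)$.

**Theorem 2.** Maxflow *always outputs a feasible integral $st$-flow. If $G$ has a feasible $st$-flow of value $F$ and every call to* LSolve *is accurate, then the output has value at least $(1-4\epsilon)F$. The calls are all accurate with high probability, and there are at most $\lceil\frac1\epsilon\sqrt{m/F}\,\rceil$ of them. The expected running time is*

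$$O\!\left(\frac1\epsilon\sqrt{\frac mF}\cdot m\log^2n\right).$$

*Proof.* We first check that step 0 loses nothing. It does not increase $T$. Rounding $F$ up preserves the existence of a feasible flow, because the maximum value is an integer. If $\epsilon$ is raised to $\frac1{5F}$, then the guarantee becomes an integral flow of value at least $F-\frac45$, and hence at least $F$. We may therefore work with the new parameters. They satisfy $4\le T\le5m$ and

$$m/T^2\le\epsilon^2F. \tag{3}$$

The algorithm makes $T$ calls to LSolve and spends $O(mT+m\ell)=O(mT)$ further time. Since $T\le n^{O(1)}$, Theorem 1 with a large enough $C$ gives the running time, and a union bound gives the success probability.

Since $x\in K$, Lemma 2 shows that the output is feasible and integral. It remains to prove that $D(x)\le4\epsilon F$ under the hypotheses of Lemma 1. There are four contributions.

*Solver error.* The point $y$ is within Euclidean distance $\sqrt m/T^2$ of $\mathfrak F$, and hence within $\ell_1$ distance $m/T^2$. By (1) and (3), $D(y)\le\epsilon^2F$.

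*Shrinking.* By convexity, $D((1-\epsilon)y)\le D(y)+\epsilon D(0)=D(y)+\epsilon F$.

*Clipping.* Choose $c\in K$ with $\|y-c\|\le2\sqrt m/T$, and put $a_e=|y(e)-c(e)|$. Then

$$(1-\epsilon)|y(e)|-1\ \le\ (1-\epsilon)(1+a_e)-1\ \le\ a_e-\epsilon\ \le\ \frac{a_e^2}{4\epsilon},$$

where the last step is $(a_e-2\epsilon)^2\ge0$. So clipping moves $(1-\epsilon)y$ by at most $\|y-c\|^2/(4\epsilon)\le m/(\epsilon T^2)\le\epsilon F$ in the $\ell_1$ norm.

*Rounding.* This moves the vector by at most $m2^{-\ell}\le m/T^2\le\epsilon^2F$ in the $\ell_1$ norm.

Applying (1) to the last two steps and adding, we obtain $D(x)\le2\epsilon F+2\epsilon^2F\le4\epsilon F$. $\square$

*Proof of Lemma 2.* Write $r=B^Tx-b$. Suppose first that $\ell\ge1$. We remove one binary digit from $x$ in time $O(m)$ without increasing the deficit.

Put $u=2^{-\ell}$, and call an edge *odd* if $x(e)$ is an odd multiple of $u$. At each vertex, pair up the incident odd edges, leaving at most one unpaired. Following the pairs splits the odd edges into open and closed trails. Let $h$ send $u$ units along each trail, in an arbitrary direction, and vanish on all other edges. The coordinates of $x+h$ and $x-h$ are multiples of $2u$. Both vectors lie in $K$, because $|x(e)|\le1-u$ on every odd edge.

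Two edges paired at $v$ cancel in $(B^Th)(v)$. So $(B^Th)(v)=0$ unless $v$ meets an odd number of odd edges. In that case $|(B^Th)(v)|=u$, while $r(v)$ is an odd multiple of $u$ because $b(v)$ is an integer. Thus $|(B^Th)(v)|\le|r(v)|$ at every vertex. Since $|\alpha+\beta|+|\alpha-\beta|=2|\alpha|$ whenever $|\beta|\le|\alpha|$, it follows that

$$D(x+h)+D(x-h)=2D(x).$$

Replace $x$ by whichever of $x\pm h$ has the smaller deficit, and decrease $\ell$ by one.

We may now assume that $\ell=0$, so that $x\in\{-1,0,1\}^E$. Direct each nonzero edge the way it carries flow. At each vertex, pair as many incoming edges as possible with outgoing edges. This splits the nonzero edges into directed trails. A vertex with net outflow $d$ is the start of $\max(d,0)$ open trails and the end of $\max(-d,0)$.

Let $r^-(v)=\max(-r(v),0)$. The coordinates of $r$ sum to zero, so $\sum_vr^-(v)=D(x)$. At least $F-r^-(s)$ open trails start at $s$. None of these ends at $s$, and at most $r^-(v)$ of them end at any $v\notin\{s,t\}$. Hence at least $F-D(x)$ of them end at $t$. The trails are edge-disjoint, so we output one unit of flow along each trail from $s$ to $t$. $\square$

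## 4. UNKNOWN FLOW VALUE

Like [LRS13, Theorem 4], Theorem 2 takes $F$ as an input. A standard search removes this requirement at the cost of a constant factor.

**Corollary 1.** *Let $F^*$ be the maximum flow value of $G$ and let $0<\epsilon<1$. Without knowing $F^*$, one can find, with high probability, a feasible integral flow of value at least $(1-\epsilon)F^*$ in expected time $O(\frac1\epsilon\sqrt{m/F^*}\cdot m\log^2n)$.*

*Proof.* We keep a feasible integral flow of value at least $a$, together with a gap $g$ such that $F^*\le a+g$. Initially $a=0$ and $g=m$. While $g>\epsilon a$ and $g\ge1$, run Maxflow with value $F=a+g/2$ and error parameter $g/(16F)$. If the output has value at least $a+g/4$, keep it and increase $a$ by $g/4$. In either case, replace $g$ by $3g/4$.

There are $O(\log m)$ rounds, each with at most $5m$ solver calls. So all calls are accurate with high probability, and the remaining event contributes negligibly to the expected time. Assume that they are accurate. By Theorem 2, an output of value below $a+g/4$ implies $F^*<F$, so the invariant is preserved. When the loop stops, either $a\ge(1-\epsilon)F^*$, or $a>F^*-1$ and our integral flow is maximum.

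A round makes $O(\sqrt{mF}/g)$ calls. Since $F\le F^*+g$, this is $O(\sqrt{mF^*}/g+\sqrt{m/g})$. Both terms grow geometrically from round to round. Every round has $g>\epsilon a\ge\epsilon(F^*-g)$, and hence $g>\epsilon F^*/2$. The total number of calls is therefore $O(\frac1\epsilon\sqrt{m/F^*})$. $\square$

**Remark 2.** The bounds $\tilde O(mn^{1/3}/\epsilon^{2/3})$ for approximate flow and $\tilde O(m^{5/4}(F^*)^{1/4})$ for exact flow are derived in [LRS13] by combining the main theorem with [KL02] and [FF56], respectively. Both derivations apply to Maxflow. The second no longer needs a separate rounding theorem, because our flow is already integral.

## 5. DISCUSSION AND CONCLUSION

Apart from the Laplacian solver and the integrality of the maximum flow value, the proof of Theorem 2 consists of Lemmas 1 and 2 and four one-line estimates. Lemma 1 does the work of acceleration and of its error analysis. The error analysis is short because a reflection never amplifies an earlier error. Lemma 2 does the work of drainage and of conservation repair, using only the pairing of edges at vertices.

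We have not simplified the solver itself, which both proofs assume. We have also not treated general capacities, or the separate minimum cut and blocking flow theorems of [LRS13]. It would be interesting to find an equally short proof of Theorem 2 that avoids Laplacian solvers altogether.
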